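\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}

\title{\textbf{The Price of Almost Agreeing}\\[0.35em]
\large How Much Discovery Is Lost When Evidence Is Shared Imperfectly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Searchers who hold the same posterior need no planner: they can divide the best boxes among themselves by role. We ask how much of this survives when their posteriors are only close. There is one target, and each of $N\ge2$ searchers opens one box. The searchers have a common prior, may fix roles in advance, and cannot communicate after seeing their signals. The signals are finite and arbitrarily dependent.

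If private posteriors lie at average $\ell_1$ distance $\varepsilon$ from the pooled posterior, the best team comes within $O(\sqrt\varepsilon)$ of the pooled planner. This order is optimal for every $N$. If the average searcher lacks a small amount $I$ of the pooled information about the target, measured in nats, then $N$ searchers come within $O(I^{1/3}\log^{4/3}(1/I))$ of a pooled planner with $N-1$ actions. The exponent $1/3$ is optimal for large teams. No constant depends on the number of boxes or searchers. By comparison, a single searcher with authority over all $N$ actions loses on average only $O(\varepsilon)$, or $O(\sqrt I)$. Near full sharing, assignment authority can therefore be worth unboundedly more than the missing evidence. Both team guarantees are attained by the best equilibrium under sole-rescue rewards.
\end{abstract}

\section{Introduction}

\citet{Nakajima2026a} shows that a group can pool its clues, improve its ranking of the candidates, and discover less. His remedy is to keep the pooled posterior and spread the actions over its leading boxes. With exact sharing, this requires only a convention: searcher $i$ takes the box of rank $i$.

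Sharing is seldom exact, and this convention is brittle. A searcher who misranks one box shifts the rank of many others and may duplicate a colleague. Fixed territories prevent duplication, but they waste capacity whenever two promising boxes fall in the same territory. Independent randomization also wastes a constant fraction of the actions. It is therefore unclear whether a large group that shares nearly all its evidence can do nearly as well as a planner.

The relevant quantity is the private-information team optimum, the best discovery probability under role-dependent policies without communication. \citet{Nakajima2026a} leaves this quantity open and notes that it is needed to tell the value of authority apart from the value of pooling. We determine its worst-case distance from the planner near full sharing, in three steps.

First, we give a benchmark in which authority is worth far more than information. For every $N\ge2$ and small $\delta$, pooling adds at most $\delta^2/2$ to discovery, while authority adds at least $\delta/200$. The average belief distance is $\varepsilon=O(\delta^2)$, and the unshared information is $I=O(\delta^3)$.

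Second, we prove that this benchmark is worst possible in terms of $\varepsilon$, up to a constant. For every finite information structure the team loses at most $C\sqrt\varepsilon$, where $C$ is absolute.

Third, we find the exponent in terms of $I$. Pinsker's inequality and the second result give only $I^{1/4}$. With one extra searcher we obtain $I^{1/3}$, up to a logarithmic factor. This is the main result, and it uses a different idea. The protocol allows searchers to compute different assignments, but makes those who choose later more cautious. A small disagreement then causes a collision only if two coincidences occur together, so its cost is quadratic.

Several tools have precedents. Assignment by random rankings comes from work on memoryless task allocation \citep{Berger2022}. Randomly placed buffers were used to prevent collisions in multi-player bandits, with losses polynomial in the number of arms \citep{BubeckBudzinski2020,Bubeck2021}. What we add are dimension-free bounds for arbitrary posteriors, their optimal exponents, and the protocols that reach them.

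\section{Pooling value and authority value}

The target $\theta$ lies in one of $M$ boxes. Searcher $i\in\{1,\ldots,N\}$, with $N\ge2$, observes a finite signal $X_i$. The joint law of the target and signals is arbitrary and commonly known. Let $\F$ be any finite information field that contains all the signals; by default it is the field they generate. Write
\[
\pi=\Prob(\theta=\cdot\mid\F),\qquad \pi^i=\Prob(\theta=\cdot\mid X_i).
\]
For a vector $p$, let $p_{(1)}\ge p_{(2)}\ge\cdots$ be its sorted entries and $\Top_L(p)=\sum_{j\le L}p_{(j)}$. We compare three institutions:
\begin{align*}
V_L&=\E\,\Top_L(\pi) &&\text{(pooled planner with $L$ actions)},\\
D_N&=\frac1N\sum_i\E\,\Top_N(\pi^i) &&\text{(a random searcher directs all actions)},\\
T_N&=\max_{f_1,\ldots,f_N}\Prob\bigl(\theta\in\{f_1(X_1),\ldots,f_N(X_N)\}\bigr) &&\text{(team optimum)}.
\end{align*}
Then
\[
V_N-T_N=\underbrace{V_N-D_N}_{\text{pooling value}}+\underbrace{D_N-T_N}_{\text{authority value}}.
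\]
Authority value can be negative, since a director uses only one signal.

We measure imperfect sharing by the \emph{belief distance} and the \emph{unshared information},
\[
\varepsilon=\frac1N\sum_i\E\|\pi-\pi^i\|_1,
\qquad
I=\frac1N\sum_i\E\,\KL(\pi\,\|\,\pi^i)=\frac1N\sum_i\MI(\theta;\F\mid X_i).
\]
Here $\MI$ is mutual information and logarithms are natural. The mass of any set differs between $\pi$ and $\pi^i$ by at most $\|\pi-\pi^i\|_1/2$. With Pinsker's inequality this gives
\begin{equation}
0\le V_N-D_N\le\varepsilon/2\le\sqrt{I/2}.
\label{eq:pooling}
\end{equation}

Our protocols use a public random seed, independent of the target and signals. Averaging over the seed shows that their discovery is at most $T_N$. They may also leave a searcher idle, or use boxes of probability zero added so that $M\ge2N$. Replacing such an action by any real box cannot reduce discovery. Throughout, $C$ denotes an absolute constant that may change between lines.

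\section{The shortlist benchmark}

There are $2N$ boxes. A shortlist $S$ is a uniformly random set of $N$ of them. Given $S$, a listed box holds the target with probability $(1+\delta)/(2N)$, and an unlisted box with probability $(1-\delta)/(2N)$. Independently, each searcher sees $S$ with probability $1-\delta$ and otherwise sees a fresh uniform list. Searchers do not know which case occurred.

\begin{theorem}[Authority can outweigh information]
\label{thm:lower}
For every $N\ge2$ and $0<\delta\le10^{-3}$, the shortlist benchmark has
\[
\varepsilon\le2\delta^2,\qquad I\le4\delta^3,\qquad
V_N-D_N\le\delta^2/2,\qquad D_N-T_N\ge\delta/200.
\]
\end{theorem}

\begin{proof}
Let $\xi_b,\xi'_b\in\{\pm1\}$ record whether $b$ is on $S$ and on $X_i$. The posterior given $S$ is $\pi^0_b=(1+\delta\xi_b)/(2N)$, and $\pi^i_b=(1+\delta(1-\delta)\xi'_b)/(2N)$. Hence $V_N\le(1+\delta)/2$ and $D_N=(1+\delta-\delta^2)/2$. We have $\pi=\E[\pi^0\mid\F]$ and $\Prob(\xi_b\ne\xi'_b)=\delta/2$. Convexity and $\KL\le\chi^2$ give
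\[
\varepsilon\le\delta\,\E|\xi_b-(1-\delta)\xi'_b|\le2\delta^2,
\qquad
I\le\frac{\delta^2}{1-\delta}\,\E\bigl(\xi_b-(1-\delta)\xi'_b\bigr)^2\le4\delta^3.
\]

Fix policies $f_i$, with opened set $Z$ and discovery $G$. Then
\begin{equation}
\frac{1+\delta}{2}-G=\frac{(1-\delta)\,\E[N-|Z|]+2\delta\,\E|S\setminus Z|}{2N}.
\label{eq:shortlist}
\end{equation}
Let $w_{ib}$ be the probability that $b\in S$ and $i$ is the least index with $f_i(S)=b$. Put $w_b=\sum_iw_{ib}$ and define $\zeta$ by $\sum_bw_b=(1-\zeta)N$. If everyone saw $S$, an expected $\zeta N$ listed boxes would be missed. Searchers with fresh lists repair at most $\delta N$ of these in expectation, so $\E|S\setminus Z|\ge(\zeta-\delta)N$.

For fixed $i$, each $w_{ib}$ is at most $1/2$ and their total is at most one. Any two sum to at most $5/6$, because two given boxes are both unlisted with probability at least $1/6$. The vector $(w_{ib})_b$ is thus weakly majorized by $(1/2,1/3,1/6)$, and $\sum_bw_{ib}^2\le7/18$. By Cauchy--Schwarz,
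\[
\sum_b\sum_{i\ne j}w_{ib}w_{jb}\ge\frac{(1-\zeta)^2N}{2}-\frac{7N}{18}\ge\Bigl(\frac19-\zeta\Bigr)N.
\]
Box $b$ is duplicated if its least claimant under $S$ sees $S$ and another searcher opens $b$ from a fresh list. This has probability at least
\[
\sum_iw_{ib}(1-\delta)\Bigl[1-\prod_{j\ne i}(1-\delta w_{jb})\Bigr]\ge\frac\delta4\sum_{i\ne j}w_{ib}w_{jb}.
\]
So $(1-\delta)\E[N-|Z|]\ge(\delta/8)(1/9-\zeta)N$, and \eqref{eq:shortlist} is at least $\delta/144-\delta^2$. Therefore $D_N-G\ge\delta/144-3\delta^2/2\ge\delta/200$.
\end{proof}

The team faces a dilemma. To exploit the list, it must give the same box to different searchers under different lists. A mistaken list then wastes a whole action, although the list itself is only slightly informative.

\section{The square-root law}

\begin{theorem}[Square-root law]
\label{thm:sqrt}
For every $N\ge2$ and every finite information structure,
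\[
T_N\ge V_N-C\sqrt\varepsilon.
\]
\end{theorem}

By Theorem~\ref{thm:lower}, the order is optimal for each $N$.

\subsection{The marginal window}

Both protocols adapt to how many boxes compete for the last places in the portfolio. Take a nonnegative score vector $v$ and a budget $\sigma>0$. Call the $N$ highest-scoring boxes \emph{top boxes}, breaking ties in a fixed way. Define $\tau_+$ and $\tau_-$ by
\[
\sum_{j\le N}(\tau_+-v_{(j)})^+=\sigma,
\qquad
\tau_-=\min\Bigl\{\tau\ge0:\sum_{j>N}(v_{(j)}-\tau)^+\le\sigma\Bigr\}.
\]
Then $\tau_-\le v_{(N)}<\tau_+\le(\sigma+\Top_N(v))/N$. Put $\eta=\tau_+-\tau_-$ and $m=\sigma/\eta$.

\begin{lemma}[Window]
\label{lem:window}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item At least $m$ top boxes score below $\tau_+$, so $m\le N$. If $\tau_->0$, at least $m$ other boxes score above $\tau_-$.
\item At most $3m$ top boxes have $v_b\le\tau_+-\eta/3$. At most $3m$ other boxes have $v_b\ge\tau_-+\eta/3$.
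\item For another score vector $v'$ and $r\in\{1,2\}$,
$|\tau_\pm-\tau'_\pm|^r\le\max(\eta,\eta')\,\|v-v'\|_r^r/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each term in the two defining sums is at most $\eta$, which gives (i). Each box counted in (ii) contributes at least $\eta/3$.

For (iii), suppose $\tau_+<\tau'_+$ and let $J=\{j\le N:v_{(j)}<\tau_+\}$. Then
\[
\sum_{J}(\tau'_+-v'_{(j)})\le\sigma=\sum_J(\tau_+-v_{(j)}).
\]
So $\tau'_+-\tau_+$ is at most the average of $|v_{(j)}-v'_{(j)}|$ over $J$. Now apply Jensen's inequality, $|J|\ge m$, and the fact that sorting does not increase $\ell_r$ distance. If $\tau_->\tau'_-$, argue in the same way with $J=\{j>N:v_{(j)}>\tau_-\}$. The remaining cases exchange $v$ and $v'$.
\end{proof}

\subsection{A stable assignment}

Fix a tolerance $\ell\in(0,1]$. From a belief $p$ and the public seed we construct an assignment $\phi_p$ of distinct boxes to the roles $1,\ldots,N$.
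\begin{enumerate}
\item Compute the window for $v=p$ and $\sigma=\ell$. With $U$ uniform on $[0,1]$, let $w$ be the point of $\{2^{k+U}:k\in\mathbb Z\}$ in $(\eta/6,\eta/3]$. Put $n=\lfloor\ell/(12w)\rfloor$, so that $n\le m/2\le N/2$.
\item Rank boxes by $p_b+w\xi_b$, with independent uniform $\xi_b\in[0,1]$. Let $\cA$ contain the first $N-n$ boxes and $\cB$ the next $2n$.
\item In a uniformly random order, each box of $\cA$ takes its favorite free role. Then, in index order, each remaining role takes its favorite free box of $\cB$. All preferences are independent uniform rankings.
\end{enumerate}

\begin{lemma}[Value and stability]
\label{lem:stable}
The assigned boxes have $p$-mass at least $\Top_N(p)-4\ell$. For every belief $p'$, with the same seed,
\[
\E\sum_{r=1}^Np_{\phi_p(r)}\1\{\phi_p(r)\ne\phi_{p'}(r)\}\le C\|p-p'\|_1/\ell.
\]
\end{lemma}

\begin{proof}
Pair the boxes that the perturbation removes from the top $N$ with those it adds. The masses in a pair differ by at most $w\le\eta/3$, so each pair contains a box counted in Lemma~\ref{lem:window}(ii). The loss is at most $6m\cdot\eta/3=2\ell$. Step 3 makes at most $n$ further exchanges, all inside $\cB$. By Lemma~\ref{lem:window}(i), the masses in $\cB$ lie in $[\tau_--w,\tau_++w]$. These exchanges lose at most another $2\ell$.

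Write $d=\|p-p'\|_1$. Lemma~\ref{lem:window}(iii) gives $|\eta-\eta'|\le2d\max(\eta,\eta')/\ell$. Hence
\[
\Prob(w\ne w')\le\min\{1,|\log_2(\eta/\eta')|\}\le4d/\ell.
\]
The sum in the lemma is at most one, so we may condition on a value of $U$ with $w=w'$.

Let $\Delta=|\cA\triangle\cA'|+|\cB\triangle\cB'|$. Changing one coordinate by $x$ alters a given top-$k$ set with probability at most $|x|/w$, and then by one exchange. Changing the coordinates one at a time gives $\E\Delta\le6d/w$. Now condition on the four sets.

Run the two box phases side by side. A box of $\cA\triangle\cA'$ enlarges the symmetric difference of the free-role sets by at most one. A common box does not enlarge it: if its two choices differ, the preferred one is removed from the difference. So a common box that faces $k$ free roles under $p$ changes role with probability at most $\Delta/k$. The expected number of such changes is at most $\Delta L$, where $L=1+\log(N/(n+1))$.

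The boxes of $\cA\cap\cA'$ are exchangeable. Either there are at least $N/4$ of them, or $\Delta\ge N/4$. In both cases each changes role with probability at most $4\Delta L/N$. This also bounds their expected contribution to the sum.

In the role phase, the same argument shows that the sets of free boxes differ by at most $\Delta$. Each role chooses among more than $n$ boxes. So at most $2\Delta$ assigned boxes of $\cB$ lose their role in expectation, counting roles that take part in only one run.

Every box outside $\cA$ has $p$-mass at most $p_{(N+1-n)}+w\le3/N$, and likewise for $\cA'$ and $p'$. Thus $\cB$ contributes at most $6\Delta/N$, and $\cA\setminus\cA'$ contributes at most $d+3\Delta/N$. The expected total is at most
\[
d+\frac{Cd}{Nw}\Bigl(1+\log\frac{12Nw}{\ell}\Bigr)\le\frac{Cd}{\ell},
\]
because $1+\log x\le x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
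Assign roles by a uniform random permutation $r$, and let searcher $i$ open $\phi_{\pi^i}(r(i))$. The box $\phi_\pi(r(i))$ is opened whenever the two assignments agree at role $r(i)$. Apply Lemma~\ref{lem:stable} to $(\pi,\pi^i)$ for each $i$. Discovery is at least $V_N-4\ell-C\varepsilon/\ell$. Take $\ell=\min(1,\sqrt\varepsilon)$, or let $\ell\to0$ if $\varepsilon=0$.
\end{proof}

\section{The cube-root law}

Unshared information $I$ is consistent with a relative error of order $\sqrt I$ on every box. The preceding argument charges for each resulting disagreement and yields $I^{1/4}$. We now make most of those disagreements harmless.

\begin{theorem}[Cube-root law]
\label{thm:cube}
For every $N\ge2$, every $\iota\in(0,1/e]$, and every finite information structure with $I\le\iota$,
\[
T_N\ge V_{N-1}-C\,\iota^{1/3}\log^{4/3}(1/\iota).
\]
\end{theorem}

Since $V_N-V_{N-1}\le1/N$, Theorems~\ref{thm:lower} and~\ref{thm:cube} give
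\[
\sup_{I\le\iota}\,(V_N-T_N)=\iota^{1/3+o(1)}
\qquad\text{as }\iota\to0,\text{ uniformly over }N\ge\iota^{-1/3}.
\]
By \eqref{eq:pooling}, the same formula holds for the authority value $D_N-T_N$.

\subsection{The rising-margin protocol}
\label{sec:protocol}

Each searcher privately simulates a matching market in which better boxes are offered earlier. Time below refers to this simulation. Nobody observes another searcher's choice.

Fix $\ell\in(0,1/640]$. Put $\Lambda=\log(1/\ell)$ and $\lambda=1.1$. Given a belief $p$, use scores $v_b=\sqrt{Np_b}$, so that $\sum_bv_b^2=N$. Compute the window with $\sigma=640\ell N$. Then $640\ell\le\eta\le\tau_+\le2$. Define a base level and the surplus of each box by
\[
a=(\tau_--\eta)^+\le v_{(N)}\le1,\qquad y_b=v_b-a.
\]

\paragraph{Tickets.}
A \emph{ticket} is a pair $x=(b,k)$, where $b$ is a box and the integer \emph{class} $k$ satisfies $\ell\le\lambda^k\le\sqrt N$. The seed contains independent uniform offsets $U_b\in[0,1]$. The \emph{cell} of $x$ is $[L_x,\lambda L_x)$, where $L_x=\lambda^{k+U_b}$. Its \emph{margin} is
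\[
\gamma_x(p)=\min\{\,y_b-L_x,\ \lambda L_x-y_b,\ L_x-\eta/4\,\}.
\]
At most one ticket per box has positive margin. Such a ticket satisfies
\[
\lambda^k<y_b<\lambda^{k+2},\qquad \lambda^k>\eta/5.
\]
Call a ticket \emph{feasible} for $p$ if it satisfies these inequalities, which do not involve the seed. Each box has at most two feasible tickets.

The three terms in $\gamma_x$ are monotone in $U_b$, with slopes at least $\lambda^k\log\lambda$ in absolute value. So for every interval $J$,
\begin{equation}
\Prob(\gamma_x(p)\in J)\le32\,|J|/\lambda^k.
\label{eq:spread}
\end{equation}

\paragraph{Meetings.}
There is one stage for each class, in decreasing order of $k$. Stage $k$ lasts $\beta_k=\min(1,\lambda^{-k})$, so the total time is $\Theta\le C\Lambda$. When a fraction $r$ of a stage has elapsed, its \emph{clock} reads $u=e^{2\Lambda r}-1$. The clock therefore runs from $0$ to $\ell^{-2}-1$.

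During stage $k$, each searcher meets each class-$k$ ticket at the points of a Poisson process with rate $1/N$ per unit of clock. These independent processes are part of the seed. Their rate per unit of time is
\[
\rho(t)=\frac{2\Lambda(1+u(t))}{N\beta_k}.
\]

For a set $S$ of tickets, the \emph{greedy run on $S$} processes the meetings in order. It matches the two parties if the ticket is in $S$ and both are still free. Let $F_t(S)$ be the searchers, and $R_t(S)$ the tickets of $S$, that are free just before time $t$.

\paragraph{Stopping rule.}
The required margin rises with time:
\[
\mu(t)=\ell(1+t/\Theta),\qquad S_t(p)=\{x:\gamma_x(p)\ge\mu(t)\}.
\]
Searcher $j$, holding belief $p$, stops at her first meeting $(j,x,t)$ with $x\in R_t(S_t(p))$. She opens the box of $x$, denoted $A_j$. Thus at each meeting she recomputes the entire greedy run on her current, smaller set of tickets. If she never stops she is idle, and all quantities indexed by $A_j$ are zero.

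\subsection{Why caution prevents collisions}

\begin{lemma}[Greedy comparison]
\label{lem:greedy}
If $S\subseteq S'$, then $F_t(S')\subseteq F_t(S)$ and $R_t(S)\subseteq R_t(S')$. For arbitrary $S,S'$, the size of $F_t(S)\setminus F_t(S')$ is at most the number of tickets in $S'\setminus S$ whose stage has begun by time $t$.
\end{lemma}

\begin{proof}
Induct over meetings. If a meeting matches a searcher in the run on $S$, its ticket is also free in the run on $S'$. That searcher therefore cannot remain free there. If a meeting matches a ticket in the run on $S'$, its searcher is also free in the run on $S$. That ticket therefore cannot remain free there. Both inclusions persist.

For the count, discard tickets whose stage has not begun, and put $S''=S\cap S'$. Both $F_t(S)$ and $F_t(S')$ lie in $F_t(S'')$. Using $|F_t(S)|=N-|S|+|R_t(S)|$ for each run,
\[
|F_t(S)\setminus F_t(S')|\le|F_t(S'')|-|F_t(S')|\le|S'|-|S''|.\qedhere
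\]
\end{proof}

\begin{lemma}[Common beliefs]
\label{lem:common}
Suppose all searchers apply the stopping rule to one decreasing family $(S_t)$ that is independent of the meetings.
\begin{enumerate}[label=(\roman*)]
\item A searcher who has not stopped before $t$ belongs to $F_t(S_t)$.
\item No two searchers stop on the same ticket. Given the family, each searcher stops on any given ticket with probability at most $1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the run on $S_t$ matches $j$ to $x$ at time $r<t$, then $x\in R_r(S_t)\subseteq R_r(S_r)$. So $j$ stops by time $r$, proving (i).

If $j$ stops on $x$ at time $t$, then by (i) the run on $S_t$ matches $x$ at that meeting. For $t'>t$ we get $x\notin R_{t'}(S_t)\supseteq R_{t'}(S_{t'})$. Nobody else stops on $x$. The probability bound follows because searchers are exchangeable.
\end{proof}

A searcher's action depends only on the seed and her own belief. Part (i) and the probability bound therefore apply to each searcher even when beliefs differ.

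The next two lemmas are proved in the appendices. Write $h(p,p')=\sum_b(\sqrt{p_b}-\sqrt{p'_b})^2$.

\begin{lemma}[Caution is cheap]
\label{lem:value}
If all searchers hold belief $p$, the opened boxes have expected $p$-mass at least $\Top_{N-1}(p)-C\ell$.
\end{lemma}

\begin{lemma}[Collisions are second order]
\label{lem:collision}
Let searchers $j$ and $i\ne j$ hold beliefs $p$ and $p'$, respectively. Let $E_{ij}$ be the event that they open the same box and $i$ stops first. Then
\[
\E\bigl[p_{A_j}\1_{E_{ij}}\bigr]\le\frac{C}{N^2}\Bigl(\ell+\frac{\Lambda^4\,h(p,p')}{\ell^2}\Bigr).
\]
\end{lemma}

The reason for Lemma~\ref{lem:collision} is short. Suppose margins differ by at most $d<\ell$ between the two beliefs. A collision requires some ticket that the later searcher admits and the earlier one rejects. The margin of that ticket must lie within $d$ of the required margin. The two stopping times must also be so close that the requirement rises by less than $d$ between them. Each condition contributes a factor proportional to $d$.

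\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Condition on $\F$, and let searcher $j$ use belief $\pi^j$. Credit each opened box to the first searcher who stops on it. The opened set $Z$ satisfies
\[
\pi(Z)\ge\sum_j\Bigl(\pi^j_{A_j}-|\pi^j_{A_j}-\pi_{A_j}|-\sum_{i\ne j}\pi^j_{A_j}\1_{E_{ij}}\Bigr).
\]
Lemma~\ref{lem:value} and exchangeability give
\[
N\,\E\,\pi^j_{A_j}\ge\Top_{N-1}(\pi)-\|\pi-\pi^j\|_1-C\ell.
\]
Lemma~\ref{lem:common}(ii) gives $N\,\E|\pi^j_{A_j}-\pi_{A_j}|\le\|\pi-\pi^j\|_1$. Apply Lemma~\ref{lem:collision} to the last term, and use the standard inequalities
\begin{gather*}
\|\pi-\pi^j\|_1\le2\sqrt{h(\pi,\pi^j)}\le\ell+h(\pi,\pi^j)/\ell,\\
h(\pi^i,\pi^j)\le2h(\pi,\pi^i)+2h(\pi,\pi^j),\qquad h(\pi,\pi^j)\le\KL(\pi\,\|\,\pi^j).
\end{gather*}
Averaging over $\F$ yields
\[
T_N\ge V_{N-1}-C\ell-C\Lambda^4I/\ell^2.
\]
Take $\ell=\iota^{1/3}\log^{4/3}(1/\iota)$, for which $\Lambda\le\log(1/\iota)$. If this value exceeds $1/640$, the theorem is trivial for large $C$.
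\end{proof}

\section{Incentives and lossy sharing}

Under the sole-rescue rule of \citet{Nakajima2026a}, a searcher earns one if she alone opens the target, and zero otherwise. His potential argument carries over to private signals.

\begin{proposition}[Best equilibrium]
Without communication, the highest discovery probability in a Bayes--Nash equilibrium under sole rescue is $T_N$. No reward rule has an equilibrium with higher discovery.
\end{proposition}

\begin{proof}
A searcher's expected payoff is group discovery minus the discovery of the others. The second term does not depend on her policy, so a team-optimal profile is an equilibrium. Every strategy profile has discovery at most $T_N$.
\end{proof}

Unshared information also has a simple bound when reports are lost in transit.

\begin{proposition}[Lost reports]
Let $Y=(Y_1,\ldots,Y_n)$ be finite reports that are conditionally independent given $\theta$. Suppose each report reaches each searcher with probability at least $1-\delta$, and the delivery pattern is independent of $(\theta,Y)$. Let $X_i$ consist of the labeled reports that reach $i$, and let $\F$ be generated by all reports and deliveries. Then $I\le\delta\,\MI(\theta;Y)$.
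\end{proposition}

\begin{proof}
For $r\notin K$, conditional independence gives $\MI(\theta;Y_r\mid Y_K)=H(Y_r\mid Y_K)-H(Y_r\mid\theta)$, where $H$ is entropy. This is nonincreasing in $K$. By the chain rule, every index set $J$ satisfies
\[
\MI(\theta;Y_J)\ge\sum_{r\in J}\MI(\theta;Y_r\mid Y_1,\ldots,Y_{r-1}).
\]
Averaging over deliveries gives $\MI(\theta;X_i)\ge(1-\delta)\MI(\theta;Y)$. Finally, $\MI(\theta;\F\mid X_i)=\MI(\theta;Y)-\MI(\theta;X_i)$.
\end{proof}

Theorem~\ref{thm:cube} then compares the team with a planner who receives every report.

\section{Formal lineage}

\paragraph{Teams and search.}
The value $T_N$ belongs to the team theory of \citet{MarschakRadner1972}. The frontier $V_L$, the sole-rescue rule, and the common cue on which our benchmark is modeled come from \citet{Nakajima2026a}. \citet{Nakajima2026b} compares sharing with specified private policies and selected equilibria. \citet{Bavly2020} study welfare in search games with asymmetric information, and \citet{KormanRodeh2017} study uncoordinated searchers with one shared distribution. \citet{Fujii2025} bounds the multiplicative gap between private and full-information policies in submodular games with type-dependent action sets. Our bounds are instead indexed by how close the beliefs are.

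\paragraph{Stable assignment.}
Choosing the first available element of a shared random ranking goes back at least to \citet{Broder1997}. Step 3 of the stable assignment and its harmonic-sum analysis follow the random-permutation algorithm of \citet{Berger2022}. Random perturbation and shifted rounding are standard devices for Lipschitz algorithms \citep{KumabeYoshida2023}. The marginal window is what lets us absorb the harmonic sum.

\paragraph{Collision avoidance.}
The closest precedents for Theorem~\ref{thm:cube} are \citet{BubeckBudzinski2020} and \citet{Bubeck2021}. They partition the space of estimates at random and accept small losses near the boundaries to avoid collisions. Their estimates are uniformly close with high probability, and the general regret bound grows as the $11/2$ power of the number of arms. Here errors are controlled only on average, and the number of boxes does not enter. The inclusions in Lemma~\ref{lem:greedy} are a form of the familiar comparative statics of matching markets \citep{GaleSotomayor1985}.

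\section{Organizational implications}

\paragraph{Research portfolios.}
A director can add value without knowing more than the researchers she directs. In the shortlist benchmark she uses one ordinary signal, and her advantage is that all assignments are computed from the same list. Judging communication only by its effect on a central planner's decisions can therefore understate its value to a team.

\paragraph{Multi-agent artificial intelligence.}
Both protocols need only a seed, a role label, a tolerance, and the agent's own belief. They require no model of what the other agents have seen. This suits agents that share most of their context but retrieve slightly different evidence.

\section{Limitations and extensions}

The results give worst-case orders for the team optimum, and do not compute it for a given information structure. The constants are large, so the bounds say nothing useful about the sixteen-box instance. We do not know whether the logarithm or the extra searcher in Theorem~\ref{thm:cube} can be removed. Without the extra searcher, our results place the exponent that holds uniformly over all team sizes between $1/4$ and $1/3$. The incentive statement covers the best equilibrium only. Multiple targets, search costs, and repeated rounds lie outside the model.

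\section{Conclusion}

Diversified search survives imperfect sharing, uniformly in the numbers of boxes and searchers. The worst loss is of order $\sqrt\varepsilon$ in belief distance. For large teams it is of order $I^{1/3}$ in unshared information, up to a logarithmic factor. Both rates exceed the value of the missing evidence to a planner, so near full sharing the worst losses come from coordination.

\appendix

\section{Proof that caution is cheap}
\label{app:value}

Fix $p$ and use the notation of Section~\ref{sec:protocol}. Call a set of tickets \emph{admissible} if they are feasible and belong to distinct boxes. Let $n_k$ be the number of feasible class-$k$ tickets. Then $\sum_kn_k\lambda^{2k}\le2N$.

\begin{lemma}[Stages clear quickly]
\label{lem:clear}
In the greedy run on a fixed admissible set, consider clock reading $u$ of stage $k$. Let $Q_k(u)$ be the smaller of the number of free searchers and the number of free class-$k$ tickets. Then $\E Q_k(u)\le N/u$. If $\lambda^k\ge2$, then also $\E Q_k(u)\le n_ke^{-u/2}$.
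\end{lemma}

\begin{proof}
Matches occur at rate at least $Q_k^2/N$ per unit of clock, and each reduces $Q_k$ by one. So $(\E Q_k)'\le-(\E Q_k)^2/N$, which gives the first bound. At most $N/4$ boxes have score above two. If $\lambda^k\ge2$, at least $N/2$ searchers therefore remain free throughout the stage, and each free ticket is matched at rate at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $O$ be the top boxes and $Z$ the opened boxes. Scores on $O\cup Z$ are at least $a$, so
\begin{equation}
\sum_{b\in O}v_b^2-\sum_{b\in Z}v_b^2\le a^2(N-|Z|)+\sum_{b\in O\setminus Z}(v_b^2-a^2).
\label{eq:account}
\end{equation}
It suffices to bound the expectation of the right side by $v_{(N)}^2+C\ell N$ and divide by $N$.

\emph{Step 1: counting opened boxes.}
Let $S=S_\Theta(p)$, and let $s_k$ count its tickets of class at least $k$. Let $Q_k$ be the end-of-stage value in the run on $S$. There are $O(\Lambda)$ stages with $\lambda^k<2$, so Lemma~\ref{lem:clear} gives
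\begin{equation}
\sum_k(1+\lambda^{2k})\,\E Q_k\le C\ell N.
\label{eq:leftover}
\end{equation}
Stage $k$ makes exactly $Q_k(0)-Q_k$ matches. By induction, the number of matches made by its end is at least
\begin{equation}
\min(N,s_k)-\sum_{k'\ge k}Q_{k'}.
\label{eq:count}
\end{equation}
By Lemmas~\ref{lem:greedy} and~\ref{lem:common}, every searcher matched by then has stopped. So at least this many distinct boxes are opened on tickets of class at least $k$.

If $y_b\ge\eta/3$, then $y_b$ lies in the cell of exactly one ticket, and that ticket has nonnegative margin. Its class will be called the class of $b$. Say $b$ is \emph{blocked} if this ticket is not in $S$. Almost surely there are at most two candidates for the ticket, each with $\lambda^k\ge y_b/\lambda^2$. So \eqref{eq:spread}, applied to $[0,2\ell)$, gives
\begin{equation}
\Prob(b\text{ is blocked})\le160\,\ell/y_b.
\label{eq:blocked}
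\end{equation}
These events are independent across boxes.

\emph{Step 2: idle searchers.}
If $a=0$, the first term of \eqref{eq:account} vanishes. Otherwise $a=\tau_--\eta$. By Lemma~\ref{lem:window}(i), the highest $N+\lceil m\rceil\le2N$ boxes then have $y_b\ge\eta$. Let $W$ count those that are blocked. By \eqref{eq:blocked},
\[
\operatorname{Var}W\le\E W\le320\ell N/\eta=m/2.
\]
Therefore
\[
\E(N-|S|)^+\le\E(W-m)^+\le\frac{\E(W-\E W)^2}{2m}\le\frac14.
\]
Apply \eqref{eq:count} to the last stage and use \eqref{eq:leftover}. The first term of \eqref{eq:account} has expectation at most $v_{(N)}^2/4+C\ell N$.

\emph{Step 3: missed surplus.}
Since $0\le\tau_--a\le\eta$, the endpoints of the interval $[\tau_--a+\eta/3,\ \tau_+-a-\eta/3]$ have ratio at least $5/4>\lambda^2$. It therefore contains $[\lambda^{k_0},\lambda^{k_0+1}]$ for some integer $k_0$.

By Lemma~\ref{lem:window}(ii), all but at most $3m$ top boxes have class at least $k_0$. Each exception has $v_b^2-a^2\le C\eta$, so the exceptions cost at most $Cm\eta\le C\ell N$. Every box of class at least $k_0$ lies in the fixed set
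\[
\mathcal H=\{b:v_b\ge\tau_-+\eta/3\},\qquad|\mathcal H|\le N+3m\le4N.
\]

For $k\ge k_0$, let $B_k$ count the blocked boxes of class at least $k$. By \eqref{eq:count}, the number of unopened boxes of class at least $k$ is at most
\[
B_k+(s_k-N)^++\sum_{k'\ge k}Q_{k'}.
\]
A class-$k$ box has $v_b^2-a^2\le Cg_k$, where $g_k=\lambda^k(1+\lambda^k)$. Also $\sum_{k'\le k}g_{k'}\le Cg_k$. Multiply the last display by $g_k$, sum over $k\ge k_0$, and take expectations.

By \eqref{eq:blocked} and Cauchy--Schwarz, the first term gives at most $C\ell\sum_{b\in\mathcal H}(1+y_b)\le C\ell N$. The second term is at most $3m$, and it vanishes when $\lambda^k\ge2\eta$ because $a+2\eta\ge\tau_+$. It gives at most $Cm\eta\le C\ell N$. The third gives at most $C\ell N$ by \eqref{eq:leftover}.
\end{proof}

\section{Proof that collisions are second order}
\label{app:collision}

We use the Mecke formula \citep[Chapter 4]{LastPenrose2017}. For a Poisson process $\omega$ with finite diffuse intensity $\nu$ and a measurable function $f\ge0$,
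\[
\E\sum_{z\in\omega}f(z,\omega\setminus\{z\})=\int\E f(z,\omega)\,\nu(dz).
\]

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
Primes refer to $p'$. Write $h=h(p,p')$, $S_t=S_t(p)$, and $S'_t=S_t(p')$. Sums over $x=(b,k)$ range over tickets feasible for $p$. We must prove
\begin{equation}
\E\bigl[v_{A_j}^2\1_{E_{ij}}\bigr]\le\frac CN\Bigl(\ell+\frac{\Lambda^4h}{\ell^2}\Bigr).
\label{eq:goal}
\end{equation}

\emph{Step 1: changes in margins.}
Put $e_b=|v_b-v'_b|$, $s=|a-a'|+|\eta-\eta'|$, and $d_b=e_b+s$. Then $\sum_be_b^2=Nh$ and $|\gamma_x(p)-\gamma_x(p')|\le d_b$. We have $s\le5\max_\pm|\tau_\pm-\tau'_\pm|$ and $\max(\eta,\eta')\le\min(2,\eta+s)$. Lemma~\ref{lem:window}(iii) gives
\[
s^2\le Ch/\ell,\qquad s^2/(\eta+s)\le Ch/\ell.
\]
Define $q_x=\min(1,d_b/\lambda^k)$. If $\lambda^k\le1$, then $\beta_k=1$ and $\lambda^k\ge\max(\ell,\eta/5)$, so
\[
q_xd_b/\beta_k\le Ce_b^2/\ell+Cs^2/(\eta+s).
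\]
If $\lambda^k>1$, then $q_xd_b/\beta_k\le d_b^2\le2e_b^2+2s^2$. Since $\sum_x\min(1,v_b^2)\le2N$, we obtain
\begin{equation}
\sum_x\frac{q_xd_b}{\beta_k}\min(1,v_b^2)\le\frac{CNh}{\ell},
\qquad
\sum_{x:\,\lambda^k>1}d_b^2\le\frac{CNh}{\ell}.
\label{eq:energy}
\end{equation}

\emph{Step 2: different tickets of one box.}
Suppose $j$ stops on $x=(b,k)$ and $i$ stops on another ticket of $b$. Then $\gamma_x(p)\ge\ell$ and $\gamma_x(p')\le0$, so $\gamma_x(p)\in[\ell,d_b]$. By \eqref{eq:spread}, this has probability at most $Cq_x\1\{d_b\ge\ell\}$.

Fix the offsets. For any realization of the meetings, at most one index would open $b$ using $p$, and at most one would do so using $p'$. By exchangeability, these indices are $j$ and $i$ with probability at most $1/(N(N-1))$. This case therefore contributes at most
\[
\frac{C}{N^2}\sum_xv_b^2\,q_x\1\{d_b\ge\ell\}.
\]
For $\lambda^k\le1$, use $v_b\le C$ and $\1\{d_b\ge\ell\}\le d_b/\ell$. For $\lambda^k>1$, use $v_b^2q_x\le Cv_bd_b\le C(\ell v_b^2+d_b^2/\ell)$. By \eqref{eq:energy}, the contribution is at most $(C/N)(\ell+h/\ell^2)$.

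\emph{Step 3: the same ticket.}
Let $t^*$ be the stopping time of $j$, and let $\kappa$ be its stage. Suppose $i$ stops on the same ticket $z$ at time $t<t^*$. By Lemma~\ref{lem:common}(i), $i\in F_t(S'_t)$. In the run on $S_{t^*}$, the ticket $z$ survives its meeting with $i$, so $i\notin F_t(S_{t^*})$.

For every $r\le t^*$ we have $S_r\supseteq S_{t^*}$, and hence $i\notin F_t(S_r)$. The meeting $(i,z,t)$ thus has no effect on any run that $j$ consults. Deleting it leaves her ticket and stopping time unchanged. It also leaves every set $F_t(\cdot)$ unchanged. The Mecke formula, applied conditionally on the offsets, bounds the contribution of this case by
\[
\E\Bigl[v_{A_j}^2\int\rho(t)\,\1\{i\in F_t(S'_t)\setminus F_t(S_{t^*})\}\,dt\Bigr],
\]
where the integral covers the times $t<t^*$ in stage $\kappa$.

Keep $p$ and $p'$ fixed. Permuting the meeting processes of searchers other than $j$ does not change her ticket or stopping time. We may therefore replace the indicator by its average over the $N-1$ possible indices $i$. By Lemma~\ref{lem:greedy}, this average is at most
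\[
\frac{1}{N-1}\,\bigl|\{x=(b,k)\in S_{t^*}\setminus S'_t:\ k\ge\kappa\}\bigr|.
\]
A ticket counted here satisfies $\mu(t^*)\le\gamma_x(p)<\mu(t)+d_b$. Consequently
\[
t^*-t\le\Theta d_b/\ell
\qquad\text{and}\qquad
\gamma_x(p)\in[\mu(t^*),\mu(t^*)+d_b].
\]
Moreover, $\rho(t)\le2\Lambda(1+u(t^*))/(N\beta_k)$, because $\beta_\kappa\ge\beta_k$. Define
\[
Y_k=v_{A_j}^2\,(1+u(t^*))\,\1\{\kappa\le k\}.
\]
The contribution is then at most
\begin{equation}
\frac{C\Lambda^2}{N^2\ell}\sum_x\frac{d_b}{\beta_k}\,
\E\Bigl[Y_k\,\1\{\mu(t^*)\le\gamma_x(p)\le\mu(t^*)+d_b\}\Bigr].
\label{eq:two}
\end{equation}

\emph{Step 4: separating the offset from the stopping time.}
Fix $x=(b,k)$. Form a decreasing admissible family $(S^x_t)$ by removing all tickets of $b$ from $S_t$ and inserting $x$ at every time. This family does not depend on $U_b$. On the event $\gamma_x(p)\ge\mu(t^*)$, it agrees with $(S_t)$ through time $t^*$. It then gives $j$ the same ticket and stopping time.

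Let $Y_k^x$ be the value of $Y_k$ for the modified family. Condition on everything except $U_b$ and apply \eqref{eq:spread}. The expectation in \eqref{eq:two} is at most $Cq_x\,\E Y_k^x$.

\emph{Step 5: the clock at stopping.}
Let all searchers use $(S^x_t)$, and fix a time $t$ with clock reading $u$ in stage $k'$. Those who stop during the rest of this stage belong to $F_t(S^x_t)$, by Lemma~\ref{lem:common}. They take distinct class-$k'$ tickets of $R_t(S^x_t)$. Their number is thus at most $Q_{k'}(u)$ for the run on $S^x_t$. By exchangeability and Lemma~\ref{lem:clear}, $j$ is among them with probability at most $\min(1,1/u)$. If $\lambda^{k'}\ge2$, the probability is also at most $n_{k'}e^{-u/2}/N$.

Integrate these tails over $0\le u<\ell^{-2}$. In the modified family,
\[
\E\bigl[(1+u(t^*))\1\{\kappa=k'\}\bigr]\le
\begin{cases}
C\Lambda,&\lambda^{k'}<2,\\
3n_{k'}/N,&\lambda^{k'}\ge2.
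\end{cases}
\]
There are $O(\Lambda)$ stages of the first kind. In those with $k'\le k$, we have $v_{A_j}\le a+\lambda^{k'+2}\le C\min(1,v_b)$. Stages of the second kind enter $Y_k^x$ only if $v_b\ge2$, and together they contribute at most $C\sum_{k'}\lambda^{2k'}n_{k'}/N\le C$. Hence
\[
\E Y_k^x\le C\Lambda^2\min(1,v_b^2).
\]
By \eqref{eq:energy}, the quantity \eqref{eq:two} is at most $C\Lambda^4h/(N\ell^2)$. Together with Step 2, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
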